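# On Generalizing from Positive Examples of Boolean Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies what can be inferred in polynomial time from positive examples of a DNF formula when their distribution is unknown. The formula cannot be learned, and no unseen assignment is certain to satisfy it. It is shown that exponentially many new satisfying assignments can be produced nevertheless. Suppose the formula has polynomial size and each example has min-entropy $H\ge n^{\alpha}$. For any fixed $\alpha,\delta>0$, a polynomial time algorithm frees $d$ variables of an example, and the resulting term implies the formula except with probability $d/H^{1/2-\delta}$. No negative examples or queries are used, the terms may have any length, and the examples need not be independent. A second algorithm requires only that the examples be distinct. It is then shown that, if one-way functions exist, no efficient method of producing new examples can raise the exponent of $H$ above 1.

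## 1. Introduction

The study of learning from positive examples has long favoured CNF over DNF. (Valiant, 1984) learns bounded CNF from positive examples under any distribution, and never accepts a negative one. (Natarajan, 1986) characterizes the families that can be learned in this way and finds that DNF is not among them. He argues that DNF is the natural form of many human concepts, so that some framework ought to make its positive examples useful. His illustration is a robot that is shown some fruit and sent out to buy more. The framework he obtains bounds the length of the terms, fixes the uniform distribution and allows errors on both sides.

Later work has not removed these restrictions in polynomial time. (De, Diakonikolas and Servedio, 2015) handle terms of any length, for uniformly distributed positive examples, in quasi-polynomial time. (Alman, Nadimpalli, Patel and Servedio, 2025) allow any distribution and list candidates for one term, using quasi-polynomial time and membership queries. (Daniely and Vardi, 2021) show, under a standard cryptographic assumption, that DNF cannot be learned in polynomial time even when negative examples are supplied.

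The robot, however, need not recognize every fruit. It need only come back with fruit. The task of producing new positive examples was formalized by (Kleinberg and Mullainathan, 2024), and mistake bounds for it are given by (Kleinberg, Peale and Reingold, 2026). Its computational side is studied by (Jimenez, Kozachinskiy and Opazo, 2026), who give polynomial time algorithms for several special families, and by (Kalavasis, Li and Zampetakis, 2026), whose algorithms rely on oracles. For DNF with $s$ terms and an unrestricted distribution, we know of no earlier polynomial time method better than the obvious one. Two independent examples satisfy a common term with probability at least $1/s$, and then the literals they share imply the formula. The learner has no way to tell when this has happened.

We show how to succeed with probability close to 1. If the formula has polynomial size and the examples have min-entropy $H=n^{\Omega(1)}$, we find in polynomial time a term that implies the formula and has $H^{1/2-\delta}$ free variables (Theorem 1). This is our main result. The algorithm tries to guess each example bit by bit, and frees some of the variables that it guessed wrongly. Its proof joins two known ideas. One is the Perceptron norm bound of (Novikoff, 1962), used as in (Vovk, Takemura and Shafer, 2005) to make errors look unbiased rather than to make them rare. The other is the method of (Burkholder, 1984) for proving martingale inequalities one path at a time, which (Foster, Rakhlin and Sridharan, 2018) apply to online learning.

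We then show that with unlimited time, polynomially many examples allow nearly $H$ free variables (Theorem 2). A bounded number of variables can be freed in polynomial time with no assumption of entropy at all (Theorem 3). Theorems 4 and 5 give the corresponding limits.

## 2. Preliminaries

The variables are $v_1,\dots,v_n$, with $n\ge2$, and an *assignment* is a vector $a\in\{0,1\}^n$. Logarithms are to base 2. The distance between assignments is the Hamming distance. Norms of vectors, matrices and tensors are the Euclidean norms of their entries.

A *term* is a conjunction of literals on distinct variables. We write it as a vector $t\in\{-1,0,1\}^n$, where $t_i=1$ if it contains $v_i$, $t_i=-1$ if it contains $\neg v_i$, and $t_i=0$ otherwise. The variable $v_i$ is *fixed* by $t$ if $t_i\ne0$, and is *free* otherwise. The *dimension* of a term is its number of free variables. The *size* of a DNF formula is its number of terms.

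The unknown formula $f$ is accessible only through a subroutine EXAMPLE, each call of which returns a satisfying assignment. A call may depend in any way on the results of earlier calls. We say that EXAMPLE has *entropy* $H$ if, whatever those results were, no assignment is returned with probability greater than $2^{-H}$. For instance, independent uniform examples of $f$ have entropy equal to the logarithm of the number of satisfying assignments. Always $H\le n$.

No unseen assignment $z$ is forced by the examples. The disjunction of the $n$ literals that are false at $z$ has size $n$, and is satisfied by everything except $z$. Hence the assignments common to all consistent formulas of that size are just the examples themselves.

## 3. Generalizing with One-Sided Error

A *generalizer of dimension $d$* is a randomized algorithm that

(a) obtains some positive examples of $f$, and

(b) outputs a term of dimension $d$ that is satisfied by one of them.

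It *errs* if this term does not imply $f$. When it does not err, its output has one-sided error in the sense of (Valiant, 1984). The demand that the output cover most of the distribution is replaced by the demand that it cover $2^d$ assignments.

We need the following definitions. Fix a positive integer $r\le n$. A *guessing rule* is a list of real functions $G_1,\dots,G_n$ on $\{-1,0,1\}^n$. The *marking* of an assignment $a$ is the vector $u$ computed as follows.

> $u=0$
> **for** $i=1,\dots,n$, as long as $u$ has fewer than $r$ nonzero entries, **do**
> &emsp;guess $b_i=1$ if $G_i(u)>0$, and $b_i=0$ otherwise
> &emsp;$u_i=a_i-b_i$
> **od**

The variable $v_i$ is *marked* if $u_i\ne0$. Thus the marks are the first $r$ wrong guesses. The assignment is *predictable* if it receives fewer than $r$ marks. We write $u^{<i}$ for $u$ with entries $i,\dots,n$ replaced by zero.

**Proposition 1:** For any guessing rule,

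(a) $u_iG_i(u^{<i})\le0$ for every marking $u$ and every $i$;

(b) if $a$ satisfies the term $t$, then $\langle t,u\rangle$ is the number of marked variables fixed by $t$;

(c) at most $n^r$ assignments are predictable.

**Proof:** If $u_i=1$, then $a_i=1$ and $G_i(u^{<i})\le0$. If $u_i=-1$, then $a_i=0$ and $G_i(u^{<i})>0$. This gives (a). It also shows that $t_iu_i=|t_i||u_i|$ when $a$ satisfies $t$, which gives (b).

Every variable of a predictable assignment is guessed. The assignment can therefore be rebuilt from left to right, given the set of positions at which the guess was wrong. There are at most $\sum_{i<r}n^i\le n^r$ such sets. □

By (c), examples of high entropy receive $r$ marks under any rule. We seek a rule that puts few of these marks on fixed variables. By (b), it is enough to keep $\langle t,u\rangle$ small for every term $t$, as it would be if the marks had random signs.

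Fix an integer $j\ge1$ and let
$$\phi(u)=(1,u_1,\dots,u_n)^{\otimes(2j-1)}.$$
The entries of $\phi(u)$ are the products of at most $2j-1$ entries of $u$.

**Algorithm 1**

(1) Put $r=\lfloor H/(2\log n)\rfloor$ and $m=(25jn)^{2j}$. Set the tensors $W_1,\dots,W_n$ to zero. Choose $\tau$ uniformly from $\{1,\dots,m\}$.

(2) Repeat $\tau$ times: call EXAMPLE, compute its marking $u$ under the rule $G_i=\langle W_i,\phi(\cdot)\rangle$, and then add $u_i\phi(u^{<i})$ to $W_i$ for every $i$.

(3) Choose $d$ of the marked variables of the last example uniformly at random. Output the term that leaves them free and agrees with that example elsewhere. If the example is predictable, or $r<d$, free any $d$ variables.

In words, each variable has its own Perceptron, whose inputs are products of the mistakes already made on the current example.

For the analysis, fix a term $t$, put $c=4j$, and define
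$$Y(u)=\langle t,u\rangle^2+c\,(r-\|u\|^2)+c^2 .$$

**Proposition 2:** Every $u\in\{-1,0,1\}^n$ with at most $r$ nonzero entries satisfies
$$\langle t,u\rangle^{2j}\le(cr+c^2)^j+\sum_{i=1}^n u_i\cdot 2j\,t_i\,\langle t,u^{<i}\rangle\,Y(u^{<i})^{j-1}.$$

**Proof:** Consider an index $i$ with $u_i\neq0$. Put $M=\langle t,u^{<i}\rangle$ and $S=\|u^{<i}\|^2$, so that $S\le r-1$. For $-1\le\theta\le1$ let
$$y(\theta)=(M+t_i\theta)^2+c\,(r-S-\theta^2)+c^2 .$$
Then $y(0)=Y(u^{<i})$ and $y(u_i)=Y(u^{<i+1})$. The middle summand of $y$ is nonnegative, so
$$(y')^2=\big(2t_i(M+t_i\theta)-2c\theta\big)^2\le8(M+t_i\theta)^2+8c^2\le8y .$$
Also $y''\le2-2c=2-8j$. Hence
$$(y^j)''=j\,y^{j-2}\big((j-1)(y')^2+y\,y''\big)\le j\,y^{j-1}\big(8(j-1)+2-8j\big)<0 .$$
So $y^j$ lies below its tangent at $0$, that is,
$$Y(u^{<i+1})^j\le Y(u^{<i})^j+u_i\cdot2j\,t_i\,M\,Y(u^{<i})^{j-1}.$$
This holds trivially when $u_i=0$. Sum over $i$, and use $Y(0)=cr+c^2$ and $Y(u)\ge\langle t,u\rangle^2$. □

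**Proposition 3:** Let $4j\le r\le n$. Apply step (2) of Algorithm 1 to any sequence of $m=(25jn)^{2j}$ assignments. Then for every term $t$, the mean of $\langle t,u\rangle^{2j}$ over the $m$ markings is at most $(9jr)^j$.

**Proof:** We first bound the weights. By Proposition 1(a), adding $u_i\phi(u^{<i})$ to $W_i$ increases $\|W_i\|^2$ by at most $u_i^2\|\phi(u^{<i})\|^2$. When $u_i\ne0$,
$$\|\phi(u^{<i})\|^2=(1+\|u^{<i}\|^2)^{2j-1}\le r^{2j-1}.$$
Each assignment has at most $r$ marks. So the final weights satisfy
$$\sum_i\|W_i\|^2\le m\,r^{2j}.$$

Next we write the sum in Proposition 2 in terms of $\phi$. The function $Y(u)$ is a quadratic form in the vector $(1,u)$. Its matrix $Q$ has diagonal blocks $cr+c^2$ and $tt^{T}-cI$, so
$$\|Q\|\le cr+c^2+n+c\sqrt n\le(1+c)^2n\le25j^2n .$$
Let $p_i=2j\,t_i\,(0,t)\otimes Q^{\otimes(j-1)}$. Then
$$\langle p_i,\phi(u)\rangle=2j\,t_i\,\langle t,u\rangle\,Y(u)^{j-1}\quad\text{for all }u,$$
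and
$$\Big(\sum_i\|p_i\|^2\Big)^{1/2}\le2jn\,(25j^2n)^{j-1}\le(25j^2n)^j .$$

Now add up Proposition 2 over the $m$ markings. The sum of the tensors $u_i\phi(u^{<i})$ is exactly the final $W_i$. Also $cr+c^2\le8jr$, since $r\ge4j$. By the Cauchy-Schwarz inequality,
$$\sum\langle t,u\rangle^{2j}\le m(8jr)^j+\sum_i\langle p_i,W_i\rangle\le m(8jr)^j+(25j^2n)^j\,r^j\sqrt m .$$
As $\sqrt m=(25jn)^j$, the last summand equals $m(jr)^j$. Finally, $8^j+1\le9^j$. □

**Theorem 1:** Algorithm 1 uses at most $(25jn)^{2j}$ examples and runs in time $(jn)^{O(j)}$. For every DNF formula $f$ of size $s$, and every EXAMPLE of entropy $H$, its output implies one of the terms of $f$ except with probability at most
$$7\,d\,s^{1/(2j)}\sqrt{\frac{j\log n}{H}} .$$

**Proof:** Each $W_i$ has $(n+1)^{2j-1}$ integer entries of absolute value at most $m$, which gives the running time.

We may suppose the stated probability is less than 1. Then $H>49jd^2\log n$. So $r\ge4j$, $r\ge d$ and $r\ge H/(4\log n)$.

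Imagine that step (2) is continued for all $m$ examples. The index $\tau$ is independent of this sequence. For each example, let $\sigma$ be the number of its marked variables that are fixed by the first term of $f$ it satisfies. Let $\bar\sigma$ be the mean of these $m$ numbers.

By Proposition 1(c), each example is predictable with probability at most $n^r2^{-H}\le2^{-H/2}$, whatever came before it. If example $\tau$ is not predictable, then step (3) frees one of its $\sigma$ fixed variables with probability at most $d\sigma/r$. If it frees none of them, the output implies that first term. Hence the probability of failure is at most
$$\frac dr\,\mathbf E\bar\sigma+2^{-H/2}.\tag{1}$$

By Proposition 1(b), each example has $\sigma^{2j}\le\sum_t\langle t,u\rangle^{2j}$, where $t$ runs over the terms of $f$. By Proposition 3 and convexity, every sequence of examples has
$$\bar\sigma\le\big(s\,(9jr)^j\big)^{1/(2j)}=3\,s^{1/(2j)}\sqrt{jr}.$$
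So the first summand of (1) is at most $6\,d\,s^{1/(2j)}\sqrt{j\log n/H}$. The second is at most $H^{-1/2}$, and the theorem follows. □

**Corollary:** Fix $\alpha,\beta,\delta>0$. Let $f$ have size at most $n^\beta$, let EXAMPLE have entropy $H\ge n^\alpha$, and let $n$ be sufficiently large. There is a polynomial time algorithm that, with probability at least $1-d/H^{1/2-\delta}$, outputs

(a) a term that implies $f$ and has $2^d$ satisfying assignments, and

(b) a satisfying assignment of $f$ at distance at least $d$ from every example it has seen.

**Proof:** We may suppose $\delta<1/2$ and $d\le\sqrt H$. Take $j=\lceil\beta/(\alpha\delta)\rceil$, so that $s^{1/(2j)}\le H^{\delta/2}$. For large $n$, the bound of Theorem 1 is at most half of $d/H^{1/2-\delta}$.

For (b), negate all $d$ freed variables in the last example. The result is far enough from every example unless the last example lies at distance less than $2d$ from an earlier one. That has probability at most $m\,n^{2d}2^{-H}$, which is below $2^{-H/2}$ for large $n$. □

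Algorithm 1 never refers to $f$, so one run serves for every formula that the examples satisfy. The following example puts this to use.

**Example 1:** Let EXAMPLE be any source of unlabelled assignments of entropy $H$, and consider any decision tree with $s$ leaves. The paths to its leaves are $s$ terms whose disjunction is true everywhere. By Theorem 1, the output lies within a single leaf except with the stated probability. Thus unlabelled data suffice to find $d$ variables of an instance that can be changed at will without changing its classification. Likewise, if $f$ is a conjunction of $q$ DNF formulas of size $s$, the output implies $f$ except with $q$ times that probability. □

(Natarajan, 1986) distinguishes the teacher's time from the student's. If only the teacher's time is limited, the square root in Theorem 1 can be removed. The guessing rule is now a weighted vote, in the manner of (Littlestone and Warmuth, 1994).

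**Theorem 2:** Given $s$ and $H$, there is a generalizer of dimension $d$ that uses at most $8sn^2$ examples and errs with probability at most $5d\log(16sn)\log n/H$. This holds for all formulas of size $s$ and every EXAMPLE of entropy $H$.

**Proof:** Take $r$ as before. We may suppose the bound is less than 1, so that $r\ge d$ and $r\ge H/(4\log n)$. Let $K$ be the least power of 2 that is at least $4sr$, and put $m=nK$.

For a term $t$, define $w_t(u)$ as follows. Start from 1, and for $i=1,\dots,n$ multiply by $1+t_iu_i$, stopping if the value $K$ is reached. Then $0\le w_t\le K$, and
$$w_t(u)=1+\sum_iu_i\,g_{t,i}(u^{<i}),$$
where $g_{t,i}=t_iw_t$ if $w_t<K$, and $g_{t,i}=0$ otherwise.

Give each of the $3^n$ terms a weight $\pi_t$, initially 1. Run Algorithm 1 with the new $m$ and the rule $G_i=\sum_t\pi_tg_{t,i}$. After each example, multiply $\pi_t$ by $1+w_t(u)/K$.

By Proposition 1(a), $\sum_t\pi_tw_t(u)\le\sum_t\pi_t$. So each example multiplies the total weight by at most $1+1/K$, and the final total is at most $3^ne^{n}$. Since $1+x\ge2^x$ on $[0,1]$, every term has
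$$\sum w_t(u)\le Kn\log(3e)\le4m,$$
where the sum is over the $m$ examples.

An example with $\sigma\ge\log K$ has $w_t(u)=K$ for some term $t$ of $f$. There are at most $4sm/K\le m/r$ such examples, and each has $\sigma\le r$. Hence $\bar\sigma\le\log K+1\le\log(16sn)$. Substitute this in (1), and use $2^{-H/2}\le2/H$. □

## 4. Generalizing without Entropy

Theorem 1 says little when the entropy is small, and a teacher need not be random at all. We now suppose only that the algorithm is handed a set $S$ of $m\ge2$ distinct satisfying assignments, chosen in any way.

For $a\in S$, let $S_i(a)$ be the set of members of $S$ that agree with $a$ on the first $i$ variables. The *surprise* of $v_i$ at $a$ is
$$\ell_i(a)=\log\frac{|S_{i-1}(a)|}{|S_i(a)|}.$$
The surprises at $a$ add up to $\log m$.

**Algorithm 2**

(1) Choose $a$ uniformly from $S$. Divide $[0,\log m)$ into consecutive half-open intervals of lengths $\ell_1(a),\dots,\ell_n(a)$, one for each variable.

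(2) Put $L=(\log m)/d$ and choose $\theta$ uniformly from $[0,L)$. Select the variables whose intervals contain $\theta,\theta+L,\dots,\theta+(d-1)L$. If these are not distinct, select any $d$ variables.

(3) Output the term that leaves the selected variables free and agrees with $a$ elsewhere.

The running time is polynomial in $n$ and $m$. We ignore the rounding of real numbers, which changes the probabilities by an exponentially small amount. The proof below is a coding argument of the kind used by (Paturi, Pudlák and Zane, 1999).

**Theorem 3:** For every set $S$ of $m$ assignments, and every DNF formula of size $s$ that they all satisfy, Algorithm 2 errs with probability at most
$$\frac{d\log s}{\log m}+\frac n{m^{1/d}} .$$

**Proof:** For a term $t$ satisfied by $a$, let $\sigma_t(a)$ be the total surprise of the variables fixed by $t$.

Consider the following way of building a member of $S$ from left to right. At a variable fixed by $t$, take the value that $t$ requires. At a free variable, copy the value from a random member of $S$ that agrees with the choices so far. Give up if at any stage no member of $S$ agrees with them. An assignment $a\in S$ that satisfies $t$ is built with probability
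$$\prod_{i:\,t_i=0}2^{-\ell_i(a)}=2^{\sigma_t(a)}/m .$$
For each $t$, these probabilities add up to at most 1.

Let $\sigma(a)$ be $\sigma_t(a)$ for the first term of the formula that $a$ satisfies. Summing over the terms gives $\mathbf E\,2^{\sigma(a)}\le s$, and hence $\mathbf E\,\sigma(a)\le\log s$. The interval of $v_i$ contains one of the $d$ points with probability at most $\ell_i(a)/L$. So the probability that this happens for some variable fixed by that term is at most $(\log s)/L$.

The selected variables are distinct unless some $\ell_i(a)$ exceeds $L$. We may suppose $L\ge1$, as otherwise the stated bound exceeds 1. Given the first $i-1$ values of $a$, at most one value of $v_i$ has conditional probability below $2^{-L}$. So $\ell_i(a)>L$ with probability at most $2^{-L}=m^{-1/d}$. Summing over $i$ finishes the proof. □

With $m=(2nsh)^{2dh}$ examples the error is at most $1/h$. For fixed $d$ and $h$ this is polynomial in $n$ and $s$. If the examples come from a source of entropy $H$, they are at mutual distance more than $d$ except with probability $m^2(n+1)^d2^{-H}$. The output then contains $2^d-1$ unseen assignments. Thus, for formulas of polynomial size, any entropy that grows faster than $\log n$ suffices to produce new examples in polynomial time, with any constant probability of error.

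## 5. Limits on Generalizing

We first show that the dependence on entropy is necessary, however many examples and however much time are allowed.

**Theorem 4:** Let $n=2H$ and $1\le\ell=\lfloor\log s\rfloor\le H$. Let the examples be uniform on the $2^H$ assignments with $a_i=a_{H+i}$ for all $i\le H$. For every generalizer of dimension $d$, there is a formula of size at most $s$, satisfied by all these assignments, on which it errs with probability at least $1-e^{-d\ell/(2H)}$.

**Proof:** Choose a set $I\subseteq\{1,\dots,H\}$ of size $\ell$ at random. Let $f$ assert that $v_i=v_{H+i}$ for all $i\in I$. This formula has $2^\ell$ terms, and the examples are independent of $I$.

The output has a free variable in at least $d/2$ of the pairs $\{v_i,v_{H+i}\}$. It implies $f$ only if $I$ avoids all those pairs, which has probability at most $(1-d/(2H))^\ell$. Some choice of $I$ does at least as well as the average. □

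So Theorem 2 is optimal up to logarithmic factors. Taking $S$ to be all $m=2^H$ assignments, we see that the first summand in Theorem 3 is optimal up to a constant factor whenever it is less than 1.

One might hope to do better by not insisting on a term. The next theorem applies to any efficient way of producing a new example. The use of signatures for such a purpose goes back to (Angluin and Kharitonov, 1995) and (De et al, 2015). (Jimenez et al, 2026) show that disjunctions of three literals admit no efficient generator with a polynomial mistake bound. What we add is the dependence on distance and entropy.

We use the following known fact (Rompel, 1990; Goldreich, 2004, Section 6.5.2). If one-way functions exist, then there is a stateless signature scheme in which an efficient adversary, given signatures on messages of its choice, has negligible probability of producing any valid message-signature pair that it was not given. We take security to be against circuits of polynomial size.

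**Theorem 5:** Suppose one-way functions exist. Fix $\delta>0$ and a polynomial time algorithm $A$. For infinitely many $n$, and every $d$ with $1\le d\le n$, there are a disjunction $f$ of at most three literals and an EXAMPLE of entropy at least $n^{1-\delta}$ such that the following holds. With probability at least $d/n^{1+\delta}$, $A$ fails to output a satisfying assignment at distance at least $d$ from all its examples.

**Proof:** Choose keys for the signature scheme with security parameter $\lambda$. An assignment consists of $B=\lambda^C$ blocks, where $C$ is a constant. To produce an example, choose a random tag $\nu\in\{0,1\}^\lambda$. For each block $b$, choose a random bit $x_b$ and sign the message $(b,\nu,x_b)$, with $b$ written in $\lambda$ bits.

Block $b$ records the values of all the wires of the verification circuit. This circuit has fan-in two, has the public key and $b$ built in, and takes $\nu$, $x_b$ and the signature as inputs. It has $N\ge\lambda$ wires, where $N$ is a polynomial in $\lambda$ that does not depend on $C$. Thus $n=BN$. Choose $C$ so that $40N\le n^\delta$ for large $\lambda$. The entropy is at least $B\ge n^{1-\delta}$.

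Every example satisfies clauses of two kinds, each of at most three literals. For each block, at most $5N$ clauses say that the gates are computed correctly and that the circuit accepts. For each pair of blocks, $2\lambda$ clauses say that their tags agree. Choose $f$ as follows. With probability $1/2$, take a random clause of a random block. Otherwise take a random clause of two independently chosen blocks. Given the keys, the examples are independent of this choice.

Let $z$ be the output of $A$. Call a block of $z$ *sound* if it satisfies all its own clauses. For large $\lambda$, with probability at least $1/2$, the examples have distinct tags and every sound block of $z$ is a copy of the same block of some example. For otherwise we could simulate EXAMPLE with the signing oracle and obtain a forgery from $z$.

Suppose that this event occurs and that $z$ is at distance at least $d$ from every example. Put $\gamma=d/n$. Then $z$ differs from each example in at least $\gamma B$ blocks. There are two cases.

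(a) At least $\gamma B/2$ blocks are unsound. Then $z$ violates $f$ with probability at least $\frac12\cdot\frac\gamma2\cdot\frac1{5N}$.

(b) Fewer than $\gamma B/2$ blocks are unsound. Then at least half the blocks are sound. Take any sound block, copied from an example $a$. At least $\gamma B/2$ sound blocks differ from those of $a$, and so carry a different tag. Hence $z$ violates $f$ with probability at least $\frac12\cdot\frac12\cdot\frac\gamma2\cdot\frac1{2\lambda}$.

In both cases the probability is at least $\gamma/(20N)$. If instead $z$ is too close to an example, $A$ fails outright. So $A$ fails with probability at least $d/(40Nn)\ge d/n^{1+\delta}$, on average over the keys and $f$. Fix a choice that does at least as well as the average. □

The same argument recovers the known fact that no efficient algorithm finds even one new satisfying assignment of the conjunction of all these clauses. That conjunction is a 3-CNF formula, and is learnable by (Valiant, 1984). So the two normal forms change places. Positive examples of bounded CNF allow one to recognize further examples but not to produce them. Positive examples of DNF allow one to produce further examples but not to recognize them.

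## 6. Conclusion

We have given a framework in which positive examples of DNF can be used in polynomial time, with no bound on the length of the terms and no assumption on the form of the distribution. Polynomially many examples of polynomial entropy yield, with high probability, exponentially many satisfying assignments and no false one. The output does not cover the distribution of the examples, which is impossible in general. One gap remains. The error attainable in polynomial time lies between about $d/H$ and about $d/\sqrt H$, and we have not determined the exponent. By Theorem 2, any obstacle to the smaller value is computational.
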